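# MARKOV DECISION PROCESSES WITH SAMPLE PATH CONSTRAINTS: STATIONARY POLICIES WITHOUT RECURRENCE

Claude

*Autonomous unpublished manuscript*

We study Markov Decision Processes (MDPs) in which several time-average costs must stay below given levels with probability one. The action set is finite, rewards and costs are bounded, and the transitions are discrete or have densities. The *overshoot* of a policy is the largest expected amount by which a cumulative cost exceeds its budget, or the cumulative reward misses its target, between any history and a later bounded stopping time. Suppose that some policy has overshoot at most $H$ for $d$ such requirements, and relax each by $\epsilon$ per epoch, where $0<\epsilon\le H$. We prove, with no recurrence assumption, that a randomized stationary policy then has overshoot at most $H^2\log(4d)/\epsilon$. This policy meets the relaxed requirements almost surely from every initial state. The order $H^2/\epsilon$ is best possible, even for finite deterministic communicating MDPs with one constraint. It follows that nearly optimal stationary policies exist whenever the constraints are strictly feasible and the finite-horizon Lagrangian values become uniformly independent of the initial state. The method also shows that, in every finite partially observed MDP, any almost-sure guarantee on finitely many time averages is matched within $\epsilon$ by a policy that depends only on the current posterior distribution.

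---

Let $\{X_m\}$ and $\{A_m\}$ be the state and action processes of an MDP with a reward $r$ and costs $c^1,\dots,c^I$. We seek a policy under which, with probability one,

$$C^i:=\limsup_{n\to\infty}\frac1n\sum_{m=1}^n c^i(X_m,A_m)\le\alpha_i,\qquad i=1,\dots,I, \tag{1}$$

and

$$R:=\liminf_{n\to\infty}\frac1n\sum_{m=1}^n r(X_m,A_m)\ge t, \tag{2}$$

with the target $t$ as large as possible. A controller with memory can record how much of each budget has been spent and correct its course. Our question is what is lost by a stationary controller, which sees only the present state.

Ross and Varadarajan (1989) studied this problem for finite communicating MDPs. They showed that an optimal stationary policy may not exist, but that nearly optimal ones do, under strict feasibility if there are several constraints. Their policy comes from a linear program over the state-action frequencies of Derman (1970). Ross and Varadarajan (1991) treated finite multichain MDPs, and Brázdil et al. (2014) developed the finite theory for several objectives. Haviv (1996) observed that sample-path constraints, unlike constraints on expectations, are compatible with Bellman's principle.

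For infinite state spaces, the theory of constrained MDPs also rests on invariant state-action measures. Altman and Shwartz (1991), Borkar (1994) and Altman (1999) treat countable models under recurrence, tightness or growth conditions. Mendoza-Pérez and Hernández-Lerma (2010) treat pathwise constraints on Borel spaces under ergodicity conditions. Hernández-Lerma, González-Hernández and López-Martínez (2003) and Yu (2022) use coercive costs, and choose the initial distribution along with the policy.

Invariant measures leave two questions unanswered. The first is what happens when there are none, as may be the case for a transient process or for a sequence of posterior distributions. The second is how long a stationary policy needs before its averages are acceptable, starting from an arbitrary state. This question arises in finite models too. Chen, Jain and Luo (2022), for instance, identify the control of bias spans as a main difficulty in learning under constraints.

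We address both questions for models with finitely many actions, bounded rewards and costs, and transitions that are discrete or have densities. Our main result, Theorem 1, converts any policy of bounded overshoot into a stationary policy, at the price of a tolerance $\epsilon$ per epoch. An overshoot $H$ becomes at most $H^2\log(4d)/\epsilon$, where $d=I+1$ and $\epsilon\le H$. No feature of the state space enters this bound, and Theorem 4 shows that its dependence on $H$ and $\epsilon$ is sharp. To our knowledge, both bounds are new even for finite MDPs.

Three consequences are derived. Stationary policies attain, within any tolerance, every vector of averages that general policies attain uniformly over initial states (Theorem 2). The existence theorem of Ross and Varadarajan for strictly feasible constraints extends to all such models whose Lagrangian values are asymptotically independent of the initial state, uniformly (Theorem 3). Finally, in finite partially observed MDPs the posterior distribution suffices, within any tolerance, for almost-sure requirements on the hidden path (Theorem 5).

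The proof of the main result uses no state-action frequencies. It borrows the convex potentials of Blackwell (1956) and Hart and Mas-Colell (2001), and in particular the hyperbolic cosine of Spencer (1977). In those works, as in the virtual queues of Neely (2010), the potential is applied to the excess accumulated in the past, and this requires memory. We apply it to the excess expected in the future, which under a stationary policy is a function of the state. Each state minimizes its own potential given the choices of the others, much as the successive planners of Strotz (1955) do.

Section 1 sets out the model. Section 2 contains the basic properties of the overshoot and the one-step inequality on which the upper bounds rest. The main theorem is proved in Section 3 and applied to the communicating case in Section 4. The lower bound is given in Section 5, and partial observation is treated in Section 6. Section 7 describes the limits of the results.

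## 1. THE SAMPLE-PATH PROBLEM

### 1.1. Laws of Motion and Policies

The state space is $S$, the action space $B$ is finite, and the law of motion is $P(dy\mid x,a)$. We assume throughout that one of the following holds.

**(A)** *Discrete transitions.* Each $P(\cdot\mid x,a)$ is concentrated on a countable set. The set $S$ is arbitrary, and all functions of states and finite histories are regarded as measurable.

**(B)** *Transition densities.* $S$ is a Borel space and $P$ is a Borel kernel. Each $P(\cdot\mid x,a)$ is absolutely continuous with respect to a fixed probability measure $\mu$. Measurable means Borel.

Every finite or countable MDP satisfies both. Under (A), only countably many states can be reached from a given state, so no measure-theoretic difficulty arises.

A *history* is a finite sequence $\sigma=(x_1,a_1,\dots,a_{k-1},x_k)$, and $x(\sigma)$ denotes its last state. A *policy* $\mathbf u$ assigns to each history, measurably, a probability vector $(u_a(\sigma),a\in B)$. A policy $\mathbf f$ is *stationary* if this vector depends only on the last state, and we then write $f_a(x)$. We use $P^\sigma_{\mathbf u}$ and $E^\sigma_{\mathbf u}$ for the process continued from $\sigma$ under $\mathbf u$. In particular, $P^x_{\mathbf u}$ corresponds to the initial state $x$.

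### 1.2. The Overshoot of a Policy

We collect the requirements (1) and (2) into the vector

$$g:=(t-r,\ c^1-\alpha_1,\ \dots,\ c^I-\alpha_I).$$

They then say that the time average of each coordinate of $g$ has a nonpositive limit superior. In Sections 2 and 3, $g=(g^1,\dots,g^d)$ is any measurable function from $S\times B$ to $\mathbb R^d$ with $|g^i|\le G$, where $G>0$. Inequalities and positive parts of vectors are taken coordinatewise. A scalar added to a vector is added to each coordinate.

**Definition 1.** The *overshoot* of $\mathbf u$ for $g$ is

$$\mathcal O(\mathbf u,g):=\sup\ E^\sigma_{\mathbf u}\Big[\sum_{m=k}^{\tau-1}g^i(X_m,A_m)\Big].$$

The supremum is over all coordinates $i$, all histories $\sigma=(x_1,\dots,x_k)$, and all bounded stopping times $\tau\ge k$. The event $\{\tau=m\}$ must be determined by $(X_1,A_1,\dots,X_m)$.

A finite overshoot implies the sample-path requirements (Lemma 2). Its size carries information that long-run averages do not.

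**Example 1.** Let $S=\{1,\dots,n\}$ and $B=\{1,2\}$. Action 1 leads from $x$ to $\min(x+1,n)$, and action 2 leads to state 1. The reward is 1 for action 1 in state $n$ and is 0 otherwise. Take $c\equiv0$, $\alpha=0$ and $t=1$. The linear program puts all its mass on state $n$ and action 1. The usual policy derived from it randomizes uniformly in the other states. This policy is optimal, but its overshoot is $2^n-2$. Always choosing action 1 gives overshoot $n-1$.

When $d=1$, such defects are easily repaired. The recursion $h_0=0$, $h_{n+1}(x)=\min_a\big(g(x,a)+\int h_n\,dP(\cdot\mid x,a)\big)^+$ converges to the least possible overshoot from each state. When this limit is bounded, a minimizing action in each state attains it. For $d\ge2$ there is in general no action that is best in all coordinates.

### 1.3. Facts

We use two standard results. The first is the Schauder–Tychonoff theorem (Dunford and Schwartz 1958, Section V.10). The second combines the stability theorem for martingale differences (Loève 1978) with the inequality of Hoeffding (1963) and Azuma (1967).

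**Fact 1.** A continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.

**Fact 2.** Let $\{D_m\}$ be martingale differences. If $\sup_mE[D_m^2]<\infty$, then $n^{-1}\sum_{m\le n}D_m\to0$ almost surely. If each $D_m$ lies, given the past, in an interval of length $\ell$, then for $\xi>0$

$$P\Big(\sum_{m\le n}D_m\ge\xi\Big)\le\exp\big(-2\xi^2/(n\ell^2)\big).$$

## 2. PRELIMINARY RESULTS

We first express a bound on the overshoot as a one-step inequality.

**Lemma 1.** *We have $\mathcal O(\mathbf u,g)\le H$ if and only if there is a measurable function $p$ from histories to $[0,H]^d$ such that, for every $\sigma$, with $x=x(\sigma)$,*

$$p(\sigma)\ge\sum_au_a(\sigma)\Big[g(x,a)+\int p(\sigma,a,y)\,P(dy\mid x,a)\Big]. \tag{3}$$

*If $\mathbf u$ is stationary, then $p$ can be taken to depend only on $x(\sigma)$.*

**Proof.** Let $p_0=0$, and let $p_{n+1}$ be the positive part of the right side of (3) with $p_n$ in place of $p$. By backward induction, $p_n^i(\sigma)$ is the largest expectation in Definition 1 over stopping times $\tau\le k+n$. If the overshoot is at most $H$, then $p_n$ increases to a limit with values in $[0,H]^d$, and the limit satisfies (3). For a stationary policy, each $p_n$ depends only on the last state.

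Conversely, let $\sigma_n:=(X_1,A_1,\dots,X_n)$. By (3), $\sum_{m=k}^{n-1}g^i(X_m,A_m)+p^i(\sigma_n)$ is a supermartingale. Optional stopping gives the bound. ∎

**Lemma 2.** *Suppose that $\mathcal O(\mathbf u,g)\le K<\infty$. Then for all $x$, $i$, $n$ and $\xi>0$,*

$$P^x_{\mathbf u}\Big(\sum_{m=1}^ng^i(X_m,A_m)\ge K+\xi\Big)\le\exp\Big(-\frac{2\xi^2}{n(K+2G)^2}\Big).$$

*Moreover, $\limsup_n n^{-1}\sum_{m\le n}g^i(X_m,A_m)\le0$ holds $P^x_{\mathbf u}$-almost surely.*

**Proof.** Take $p$ from Lemma 1. Let $D_m$ be $g^i(X_m,A_m)+p^i(\sigma_{m+1})$ minus its conditional expectation given $\sigma_m$. Summing (3) gives

$$\sum_{m=1}^ng^i(X_m,A_m)\le p^i(\sigma_1)-p^i(\sigma_{n+1})+\sum_{m=1}^nD_m\le K+\sum_{m=1}^nD_m.$$

Both claims follow from Fact 2. ∎

Policies of bounded overshoot can be obtained from finite-horizon policies.

**Lemma 3.** *Suppose that $E^x_{\mathbf u}\sum_{m=1}^Ng(X_m,A_m)\le0$ for every $x$. Then the policy that restarts $\mathbf u$ every $N$ epochs has overshoot at most $2NG$.*

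**Proof.** Let $p(\sigma)$ be $NG$ plus the expected total of $g$ from the present epoch to the end of the current block. Inside a block, (3) holds with equality. At the last epoch of a block it holds because the next block has nonpositive expected total. ∎

We now describe the choice that will be made in each state. Fix $0<\epsilon\le H$ and put $\beta:=2\epsilon/H^2$. For a finite set $J$ and positive weights $\pi_j$ with sum 1, define

$$W(v):=\sum_{j\in J}\pi_j\cosh(\beta v_j),\qquad v\in\mathbb R^J.$$

Given a finite family $q=(q_a)$ of vectors in $\mathbb R^J$, let

$$Q(q):=\Big\{v\in\mathbb R^J:\ v\ge\sum_a\varphi_aq_a\ \text{ for some probability vector }\varphi\Big\}.$$

This set is closed and convex, and $W$ is strictly convex and coercive. Hence $W$ has a unique minimizer over $Q(q)$, which we denote by $\Phi(q)$.

The next lemma says that this one point remains nearly optimal when $W$ is centered at any point $p$ of a cube of side $H$. In the application, $p$ is what a policy with memory knows and a stationary policy does not.

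**Lemma 4.** (i) *$\Phi$ is nonnegative and continuous. There is a Borel function $\varphi(q)$, with values in the probability vectors, such that $\Phi(q)\ge\sum_a\varphi_a(q)q_a$.*

(ii) *For all $v\in Q(q)$ and $p\in[-H/2,H/2]^J$,*

$$W(\Phi(q)-p)\le e^{\beta^2H^2/8}\,W(v-p).$$

**Proof.** Replacing $v$ by $v^+$ keeps it in $Q(q)$ and does not increase $W$. Thus $\Phi\ge0$. If $q^n\to q$, then $Q(q^n)\to Q(q)$ in the Hausdorff distance. The points $\Phi(q^n)$ are therefore bounded, and each of their limit points minimizes $W$ over $Q(q)$. Continuity follows from uniqueness.

Let $\varphi(q)$ be the probability vector of least Euclidean norm that satisfies the required inequality. It is the limit, as $k\to\infty$, of the unique minimizer over probability vectors of

$$\|\varphi\|^2+k\,\Big\|\Big(\sum_a\varphi_aq_a-\Phi(q)\Big)^+\Big\|^2.$$

That minimizer is continuous in $q$, so $\varphi$ is Borel.

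For (ii), put $F:=\log W$ and $h:=\Phi(q)$. The second derivative of $F$ in a direction $s$ is the variance of a random variable with values among the numbers $\pm\beta s_j$. It therefore lies between $0$ and $\beta^2\max_js_j^2$. Hence $F$ is convex, and

$$F(h-p)\le F(h)-\nabla F(h)\cdot p+\beta^2H^2/8.$$

Since $h$ minimizes $F$ over the convex set $Q(q)$, we have $\nabla F(h)\cdot(v-h)\ge0$. Convexity then gives

$$F(v-p)\ge F(h)+\nabla F(h)\cdot(v-h-p)\ge F(h)-\nabla F(h)\cdot p.$$

The last two displays prove (ii). ∎

The loss in Lemma 4 is of second order in $\beta$, whereas a tolerance $\epsilon$ produces a gain of first order. Our choice of $\beta$ makes the gain cover the loss.

**Proposition 1.** *Let $p\in[-H/2,H/2]^J$, and let $s\in\mathbb R^J$ satisfy $W(s)\le2$. If $p+s-\epsilon\in Q(q)$, then $W(\Phi(q)-p)\le2$.*

**Proof.** Put $\delta:=\beta\epsilon$, so that $0<\delta\le2$ and $\beta^2H^2/8=\delta/4$. For every real $z$,

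$$\cosh\big((z-\delta)^+\big)\le e^{-\delta}\cosh z+1-e^{-\delta}. \tag{4}$$

For $z\le\delta$ this holds because $\cosh z\ge1$. For $z>\delta$ we have

$$\cosh(z-\delta)-e^{-\delta}\cosh z=e^{-z}\sinh\delta\le\tfrac12(1-e^{-2\delta})\le1-e^{-\delta}.$$

The vector $v:=p+(s-\epsilon)^+$ belongs to $Q(q)$, and (4) gives $W(v-p)\le1+e^{-\delta}$. By Lemma 4,

$$W(\Phi(q)-p)\le e^{\delta/4}(1+e^{-\delta})=2e^{-\delta/4}\cosh(\delta/2)\le2e^{-\delta/4+\delta^2/8}\le2.\qquad∎$$

## 3. THE GENERAL CASE

Suppose that $\mathcal O(\mathbf u,g)\le H$, and fix $0<\epsilon\le H$. Take $p$ from Lemma 1 and subtract $H/2$ from each coordinate. Then (3) still holds, and $p$ takes values in $[-H/2,H/2]^d$. We use $W$ and $\Phi$ with $J=\{1,\dots,d\}$ and equal weights.

For a bounded measurable function $h:S\to\mathbb R^d$, define

$$q^h_a(x):=g(x,a)-\epsilon+\int h(y)\,P(dy\mid x,a),\qquad (Th)(x):=\Phi\big(q^h(x)\big).$$

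Let $\Gamma$ be the set of measurable functions $h\ge0$ such that

$$W\big(h(x(\sigma))-p(\sigma)\big)\le2\quad\text{for every history }\sigma. \tag{5}$$

The set $\Gamma$ is convex and closed under pointwise limits of sequences. It contains $h=0$, because $\cosh(\beta H/2)\le\cosh1<2$.

Every state is itself a history. Thus (5) and the inequality $e^z\le2\cosh z$ give, for $h\in\Gamma$ and all $x$ and $i$,

$$0\le h^i(x)\le\frac H2+\frac{\log(4d)}\beta\le\frac{H^2\log(4d)}\epsilon. \tag{6}$$

**Proposition 2.** *$T$ maps $\Gamma$ into $\Gamma$.*

**Proof.** Let $h\in\Gamma$. By Lemma 4, $Th$ is measurable and nonnegative. Fix a history $\sigma$ with last state $x$, and put

$$s:=\sum_au_a(\sigma)\int\big[h(y)-p(\sigma,a,y)\big]\,P(dy\mid x,a).$$

Jensen's inequality and (5) give $W(s)\le2$. By (3),

$$\sum_au_a(\sigma)\,q^h_a(x)\le p(\sigma)+s-\epsilon.$$

Proposition 1 now gives $W\big((Th)(x)-p(\sigma)\big)\le2$. ∎

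**Proposition 3.** *There is an $h\in\Gamma$ such that $(Th)(x)=h(x)$ for every $x\in S$.*

**Proof.** Suppose first that (A) holds. Then $\Gamma$ is a product, over the states, of compact convex subsets of $\mathbb R^d$. It is therefore compact in the product topology. By (6), each map $h\mapsto\int h\,dP(\cdot\mid x,a)$ is a uniform limit on $\Gamma$ of finite sums. Hence $T$ is continuous, and Fact 1 applies.

Under (B) we use the weak\* topology, as Nowak and Raghavan (1992) did for discounted games. Let $\bar\Gamma$ be the weak\* closure of $\Gamma$ in $L^\infty(\mu)^d$. It is convex and compact, and it is metrizable because $L^1(\mu)$ is separable. The function $Th$ is defined at every state and depends only on the $\mu$-equivalence class of $h$.

Suppose that $h_n\to h$ in $\bar\Gamma$. Since $P(\cdot\mid x,a)$ has a density, $q^{h_n}(x)\to q^h(x)$ for every $x$. Thus $Th_n\to Th$ pointwise and boundedly, and hence in the weak\* topology. Taking the $h_n$ in $\Gamma$ shows that $Th\in\Gamma$ for every $h\in\bar\Gamma$.

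By Fact 1, some $\bar h\in\bar\Gamma$ agrees with $T\bar h$ almost everywhere. The function $h:=T\bar h$ belongs to $\Gamma$, and $Th=T\bar h=h$ at every state. ∎

These two propositions yield the main result.

**Theorem 1.** *Assume (A) or (B), and let $g:S\times B\to\mathbb R^d$ be bounded and measurable. Suppose that some policy has overshoot at most $H$ for $g$. Then for each $0<\epsilon\le H$ there is a stationary policy $\mathbf f$ with*

$$\mathcal O(\mathbf f,g-\epsilon)\le\frac{H^2\log(4d)}{\epsilon}.$$

*In particular, for every initial state $x$,*

$$P^x_{\mathbf f}\Big(\limsup_{n\to\infty}\frac1n\sum_{m=1}^ng^i(X_m,A_m)\le\epsilon\ \text{ for } i=1,\dots,d\Big)=1. \tag{7}$$

**Proof.** Take $h$ from Proposition 3. Put $f(x):=\varphi(q^h(x))$, with $\varphi$ as in Lemma 4. Then

$$h(x)\ge\sum_af_a(x)\Big[g(x,a)-\epsilon+\int h(y)\,P(dy\mid x,a)\Big]$$

for every $x$. The bound follows from (6) and Lemma 1, and (7) follows from Lemma 2. ∎

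We can now characterize the requirements that stationary policies meet uniformly. For a probability vector $\lambda\in\mathbb R^d$, put

$$v_N(\lambda):=\sup_x\ \inf_{\mathbf u}\ E^x_{\mathbf u}\sum_{m=1}^N\lambda\cdot g(X_m,A_m).$$

By backward induction, one measurable Markov policy attains the infimum for all $x$. The sequence $v_N(\lambda)$ is subadditive, so

$$\psi(\lambda):=\lim_{N\to\infty}v_N(\lambda)/N$$

exists. It satisfies $|\psi(\lambda)-\psi(\lambda')|\le G\|\lambda-\lambda'\|_1$.

**Theorem 2.** *Assume (A) or (B), and let $g$ be bounded and measurable. The following are equivalent.*

(i) *$\psi(\lambda)\le0$ for every probability vector $\lambda$.*

(ii) *For each $\epsilon>0$ there are an integer $N$ and a policy $\mathbf u$ such that $E^x_{\mathbf u}\sum_{m=1}^Ng(X_m,A_m)\le N\epsilon$ for every $x$.*

(iii) *For each $\epsilon>0$ there is a stationary policy $\mathbf f$ with $\mathcal O(\mathbf f,g-\epsilon)<\infty$.*

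*The policy in* (iii) *satisfies* (7) *for every initial state.*

**Proof.** Assume (i). Choose probability vectors $\lambda_1,\dots,\lambda_M$ such that every probability vector is within $\ell^1$-distance $\epsilon/(3G)$ of one of them. Choose $N$ with $v_N(\lambda_k)\le N\epsilon/3$ for all $k$. Let $\mathbf u_k$ be optimal for $\lambda_k\cdot g$ over $N$ epochs, and put

$$y_k(x):=\frac1NE^x_{\mathbf u_k}\sum_{m=1}^Ng(X_m,A_m).$$

For every $x$ and $\lambda$ we have $\min_k\lambda\cdot y_k(x)\le2\epsilon/3$. By the minimax theorem, some convex combination of the $y_k(x)$ is at most $2\epsilon/3$ in every coordinate. Hence some combination with rational weights is at most $\epsilon$.

Take the first such weight vector in a fixed enumeration. It depends measurably on $x$. Draw $k$ with these weights at the initial state and follow $\mathbf u_k$. The conditional probabilities of the actions given the history define a policy with the same law, and this policy satisfies (ii).

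Assume (ii), and use it with $\epsilon/2$. Lemma 3 gives a policy whose overshoot for $g-\epsilon/2$ is at most $H=N(2G+\epsilon)$. Theorem 1, with tolerance $\epsilon/2$, gives (iii).

Finally, (iii) implies $v_N(\lambda)\le N\epsilon+\mathcal O(\mathbf f,g-\epsilon)$, which gives (i). The last assertion follows from Lemma 2. ∎

**Remark.** Some hypothesis such as the uniformity in (ii) is needed. Ross (1971) gave a countable MDP with bounded costs and no constraints in which no randomized stationary policy is nearly optimal.

## 4. THE COMMUNICATING CASE

We return to the problem (1)–(2), with $r$ and $c=(c^1,\dots,c^I)$ bounded and measurable. For $\lambda\in\mathbb R^I_+$, define the Lagrangian reward and its $N$-stage value by

$$r_\lambda:=r-\lambda\cdot(c-\alpha),\qquad\rho^\lambda_N(x):=\frac1N\sup_{\mathbf u}E^x_{\mathbf u}\sum_{m=1}^Nr_\lambda(X_m,A_m).$$

**Definition 2.** The problem is *asymptotically communicating* if, for each $\lambda\in\mathbb R^I_+$,

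$$\sup_x\rho^\lambda_N(x)-\inf_x\rho^\lambda_N(x)\to0\quad\text{as }N\to\infty.$$

Suppose that every state can be reached from every other in expected time at most $D$. Traveling first and then acting optimally shows that the difference above is at most $2D\|r_\lambda\|_\infty/N$. Thus finite communicating MDPs satisfy the definition. So does any model in which the average optimality equation for each $r_\lambda$ has a bounded solution with constant gain. The definition does not require that any state ever be revisited.

The sequence $N\sup_x\rho_N^\lambda$ is subadditive, and $N\inf_x\rho_N^\lambda$ is superadditive. Under Definition 2, therefore, $\rho^\lambda_N$ converges uniformly to a constant $\rho(\lambda)$. Put

$$t^*:=\inf_{\lambda\ge0}\rho(\lambda).$$

**Proposition 4.** *Suppose that the problem is asymptotically communicating. Then for every policy and every initial state, $R\le t^*$ almost surely on the event that* (1) *holds.*

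**Proof.** Fix $\lambda$ and $N$, and divide time into blocks of length $N$. Given the past, the expected total of $r_\lambda$ over a block is at most $N\sup_x\rho_N^\lambda(x)$. Applying Fact 2 and then letting $N\to\infty$, we obtain

$$\limsup_{n\to\infty}\frac1n\sum_{m=1}^nr_\lambda(X_m,A_m)\le\rho(\lambda)$$

almost surely. On the event (1), this implies $R\le\rho(\lambda)$. Now let $\lambda$ run through a minimizing sequence. ∎

**Theorem 3.** *Assume (A) or (B), and suppose that the problem is asymptotically communicating. Suppose also that for some initial state, some policy and some $\nu>0$, we have $C^i\le\alpha_i-\nu$ almost surely for all $i$. Then $t^*$ is finite, and for each $\epsilon>0$ there is a stationary policy $\mathbf f$ such that*

$$P^x_{\mathbf f}\big(R\ge t^*-\epsilon\ \text{ and }\ C^i\le\alpha_i\text{ for all }i\big)=1\quad\text{for every }x\in S.$$

*This policy has finite overshoot for $(t^*-\epsilon-r,\ c-\alpha)$.*

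**Proof.** Fatou's lemma, applied to the strictly feasible policy, gives

$$\rho(\lambda)\ge-\|r\|_\infty+\nu\|\lambda\|_1. \tag{8}$$

Since $\rho(0)\le\|r\|_\infty$, it follows that $|t^*|\le\|r\|_\infty$.

Let $g:=(t^*-\epsilon-r,\ c-\alpha)$, and let $(\lambda_0,\lambda)$ be a probability vector with $\lambda_0>0$. Then

$$\psi(\lambda_0,\lambda)=\lambda_0\big[t^*-\epsilon-\rho(\lambda/\lambda_0)\big]\le-\lambda_0\epsilon<0.$$

By (8), the same quantity is at most $2\lambda_0\|r\|_\infty-\nu(1-\lambda_0)$. Continuity of $\psi$ then gives $\psi(0,\lambda)\le-\nu$.

Thus $\psi$ is negative on the compact set of probability vectors, and so $\psi\le-\gamma$ for some $\gamma>0$. Apply Theorem 2 to $g+\gamma$ with tolerance $\gamma$. We obtain a stationary policy with $\mathcal O(\mathbf f,g)<\infty$, and Lemma 2 completes the proof. ∎

By Proposition 4, the policy $\mathbf f$ is $\epsilon$-optimal in the strong, almost-sure sense of Ross and Varadarajan (1989). It meets the constraints exactly, and it does not depend on the initial state.

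## 5. DETERMINISTIC MDPs

We now show that the order $H^2/\epsilon$ in Theorem 1 cannot be lowered. The construction is deterministic and has $d=2$. It repeatedly merges histories that have different amounts of cost still to come, so that a stationary policy must treat them alike.

Fix an integer $L\ge1$ and $0<\epsilon\le1/10$. Put

$$H:=4L,\qquad\kappa:=10\epsilon,\qquad M:=\lceil L/(8\epsilon)\rceil.$$

Write $[w,z]$ for the vector $(w+z,\ w-z)$. For $v=[w,z]$ and $-1\le\theta\le1$, put

$$\langle v,\theta\rangle:=w+\theta z=\tfrac{1+\theta}2\,v^1+\tfrac{1-\theta}2\,v^2.$$

Let $\Pi$ consist of the following points, in this order:

$$[(M-1)\kappa,-L],\ \dots,\ [\kappa,-L],\ [0,-L],\ [0,-L+1],\ \dots,\ [0,L],\ [\kappa,L],\ \dots,\ [(M-1)\kappa,L].$$

Consecutive points are called *neighbors*. Neighbors differ by at most 1 in each coordinate, and all coordinates lie in $[-L,3L]$.

We define finite sets of states $S_0\subset S_1\subset\cdots$, with $B=\{1,2\}$. Each state $x$ carries a nonempty set of *labels* $\Lambda(x)\subseteq\Pi$. The set $S_0$ consists of one absorbing state $o$, with $g=0$ and the single label $0$. The set $S_{k+1}$ consists of $S_k$ and all states of the following two kinds.

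*Move states.* There is a state $(p,p',y)$ for each $y\in S_k$, each $p'\in\Lambda(y)$ and each neighbor $p$ of $p'$. Its only label is $p$. Both actions lead to $y$, with $g=p-p'$.

*Choice states.* There is a state $(y_1,y_2)$ for each pair $y_1,y_2\in S_k$. Its label set is $\Lambda(y_1)\cup\Lambda(y_2)$. Action $a$ leads to $y_a$, with $g=0$.

Let $S_\infty:=\bigcup_kS_k$, and write $y(x,a)$ for the successor of $x$ under $a$. Every point of $\Pi$ is a label of some state.

**Proposition 5.** *Suppose that a function $h:S_\infty\to[0,K]^2$ and probability vectors $f(x)$ satisfy*

$$h(x)\ge\sum_af_a(x)\big[g(x,a)-\epsilon+h(y(x,a))\big] \tag{9}$$

*for all $x\ne o$. Then $K\ge L^2/(32\epsilon)$.*

**Proof.** For $p\in\Pi$, define

$$s_p(\theta):=\sup\{\langle h(x),\theta\rangle:\ p\in\Lambda(x)\},\qquad-1\le\theta\le1.$$

This function is convex and Lipschitz with constant $K/2$. Its slope therefore increases by at most $K$ in total. We shall exhibit many disjoint intervals on which the slopes must increase.

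Applying (9) at the move states gives, for neighbors $p$ and $p'$ in either order,

$$s_p(\theta)\ge s_{p'}(\theta)+\langle p-p',\theta\rangle-\epsilon. \tag{10}$$

For $0\le i,j<M$, put

$$U_i:=s_{[i\kappa,L]},\qquad V_j:=s_{[j\kappa,-L]},\qquad D_{ij}:=U_i-V_j.$$

By (10),

$$U_{i+1}\ge U_i+9\epsilon,\qquad V_{j+1}\ge V_j+9\epsilon. \tag{11}$$

Summing (10) along $\Pi$ in both directions gives

$$|D_{ij}(\theta)-(i-j)\kappa-2L\theta|\le(i+j+2L)\epsilon.$$

It follows that

$$D_{ij}(1)\ge2L(1-\epsilon)-11\epsilon(M-1)>1.8L-1.375L>4\epsilon,$$

and in the same way $D_{ij}(-1)<-4\epsilon$. By continuity there is an interval $J_{ij}=[\theta_-,\theta_+]$ such that

$$D_{ij}(\theta_-)=-4\epsilon,\qquad D_{ij}(\theta_+)=4\epsilon,\qquad|D_{ij}|\le4\epsilon\ \text{ on }J_{ij}.$$

By (11), intervals that share the index $i$ are disjoint, and so are intervals that share the index $j$.

Fix $i$ and $j$. Let $\theta_0=(1-\omega)\theta_-+\omega\theta_+$ be a zero of $D_{ij}$ in $J_{ij}$, and put $\zeta:=U_i(\theta_0)=V_j(\theta_0)$. Given $\eta>0$, choose a state $y_1$ with label $[i\kappa,L]$ and a state $y_2$ with label $[j\kappa,-L]$ such that $\langle h(y_a),\theta_0\rangle\ge\zeta-\eta$ for $a=1,2$.

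At the choice state $x=(y_1,y_2)$, inequality (9) gives $\langle h(x),\theta_0\rangle\ge\zeta-\eta-\epsilon$, whatever $f(x)$ may be. But $x$ carries both labels, so

$$\langle h(x),\theta_-\rangle\le U_i(\theta_-),\qquad\langle h(x),\theta_+\rangle\le V_j(\theta_+).$$

Since $\langle h(x),\cdot\rangle$ is affine and $\eta$ is arbitrary,

$$\zeta-\epsilon\le(1-\omega)U_i(\theta_-)+\omega V_j(\theta_+).$$

The convex function $Y:=U_i+V_j$ has $Y(\theta_-)=2U_i(\theta_-)+4\epsilon$ and $Y(\theta_+)=2V_j(\theta_+)+4\epsilon$. Therefore

$$(1-\omega)Y(\theta_-)+\omega Y(\theta_+)-Y(\theta_0)\ge2\epsilon.$$

The left side is at most $\omega(1-\omega)|J_{ij}|\Delta_{ij}$, where $\Delta_{ij}$ is the increase in the slope of $Y$ over the interior of $J_{ij}$. Hence $\Delta_{ij}\ge8\epsilon/|J_{ij}|$.

Now sum over $i$ and $j$. By disjointness, each of the $2M$ functions $U_i$, $V_j$ contributes at most $K$ to $\sum\Delta_{ij}$. Also $\sum_j|J_{ij}|\le2$ for each $i$, so that $\sum_j|J_{ij}|^{-1}\ge M^2/2$. Thus

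$$2MK\ge\sum_{i,j}\Delta_{ij}\ge4\epsilon M^3,$$

and $K\ge2\epsilon M^2\ge L^2/(32\epsilon)$. ∎

**Theorem 4.** *Let $H$ be a positive multiple of 4, and let $0<\epsilon\le1/10$. There is a finite deterministic communicating MDP with two actions, one constraint, $|r|\le1$, $|c|\le1$, $\alpha=0$ and optimal value $0$, for which $g=(-r,c)$ has the following properties.*

(i) *Some nonrandomized policy has overshoot at most $H$ for $g$.*

(ii) *Every stationary policy $\mathbf f$ has $\mathcal O(\mathbf f,g-\epsilon)>H^2/(600\epsilon)$.*

**Proof.** Let $K:=H^2/(600\epsilon)$, which is less than $L^2/(32\epsilon)$. The pairs $(h,f)$ on $S_\infty$ with $0\le h\le K$ form a compact product space. Those that satisfy (9) on $S_k\setminus\{o\}$ form a closed subset, which decreases with $k$. By Proposition 5 these subsets have empty intersection. Hence one of them is empty, and we fix that $k$.

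We embed $S_k$ in a communicating MDP. Add a binary tree of choice states whose leaves are all the states of $S_k$. Its root $x^*$ lies in some $S_n$, so every path from $x^*$ reaches $o$ within $n$ steps. Add states $e_1,\dots,e_n$ with label $0$, and put $e_{n+1}:=x^*$. At $e_j$, action 1 leads to $o$ with $g=0$, and action 2 leads to $e_{j+1}$ with $g=(1,1)$. Finally, redirect action 2 at $o$ to $e_1$.

The resulting MDP is communicating. Excursions from $o$ have bounded length, and each has a nonnegative total of $g$. Hence $R\le0$ on every path. Staying at $o$ gives zero reward and zero cost, so the optimal value is $0$.

For (i), let the policy carry a label of the current state. At a move state $(p,p',y)$ it replaces $p$ by $p'$. At a choice state it moves to a successor that has the carried label, and keeps that label. At $o$ and at each $e_j$ it uses action 1. At the start, and after any departure from these rules, it takes an arbitrary label of the current state. The carried label, plus $L$, lies in $[0,H]^2$ and satisfies (3) with equality. Lemma 1 gives (i).

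For (ii), suppose that a stationary policy has overshoot at most $K$ for $g-\epsilon$. The transitions from $S_k\setminus\{o\}$ have not been altered. Lemma 1 therefore gives a solution of (9) on that set with $0\le h\le K$, contrary to the choice of $k$. ∎

**Remark.** Since $\mathcal O(\mathbf f,g)\ge\mathcal O(\mathbf f,g-\epsilon)$, no bound in terms of $H$ and $d$ alone is possible in Theorem 1 when $\epsilon=0$.

## 6. PARTIALLY OBSERVED MDPs

In this section $S$ is finite and the state is hidden. After action $a$ in state $x$, the next state $y$ and a signal $z$ from a finite set are drawn with probability $P(y,z\mid x,a)$. The initial state has a given law $b_1$. A policy may use only the past actions and signals. The function $g$ depends on the hidden state, and its values need not be observed.

Let $b_m$ be the posterior distribution of $X_m$. From a posterior $b$ and an action $a$, the probability $\Pr(z\mid b,a)$ of the signal $z$ and the next posterior $b^{az}$ are determined by

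$$\sum_xb(x)P(y,z\mid x,a)=\Pr(z\mid b,a)\,b^{az}(y). \tag{12}$$

A policy is *posterior-stationary* if its action probabilities are a fixed function $f(b_m)$.

For a single expected average reward, nearly optimal finite-memory policies were obtained by Yu and Bertsekas (2008) when the value is constant, and by Chatterjee, Saona and Ziliotto (2022) in general. For almost-sure requirements, Chatterjee and Chmelík (2013) showed that the support of the posterior is not enough. We show that the posterior itself is enough, within any tolerance. The first step restarts a policy according to the current support, in the manner of Chatterjee, Saona and Ziliotto.

**Theorem 5.** *Consider a partially observed MDP with finitely many states, actions and signals, and let $g:S\times B\to\mathbb R^d$. Suppose that under some policy $\mathbf u$, almost surely,*

$$\limsup_{n\to\infty}\frac1n\sum_{m=1}^ng^i(X_m,A_m)\le0,\qquad i=1,\dots,d. \tag{13}$$

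*Then for each $\epsilon>0$ there is a posterior-stationary policy under which all these limits superior are almost surely at most $\epsilon$.*

**Proof.** We first construct a policy that satisfies an analog of (3). Let $\mathcal D$ be the family of supports of the posteriors that occur with positive probability under $\mathbf u$. For each $D\in\mathcal D$, fix an observed history of positive probability that leads to the support $D$. Let $\mathbf u_D$ be the continuation of $\mathbf u$ after that history.

Each $x\in D$ has positive posterior probability, so (13) holds almost surely under $\mathbf u_D$ from the hidden state $x$. Put $\tilde g:=g-\epsilon/2$. There are finitely many pairs $(D,x)$, so Fatou's lemma gives an $N$ with

$$E^x_{\mathbf u_D}\sum_{m=1}^N\tilde g(X_m,A_m)\le0\qquad\text{for all }D\in\mathcal D,\ x\in D.$$

Let $\bar{\mathbf u}$ operate in blocks of length $N$, following $\mathbf u_D$ in a block that begins with support $D$. By (12), the possible signals and the resulting supports depend only on the current support and the action. The support therefore remains in $\mathcal D$, and $\bar{\mathbf u}$ is well defined.

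Let $\Sigma$ be the set of observed histories of positive probability under $\bar{\mathbf u}$, and let $b_\sigma$ be the posterior after $\sigma$. For $x$ in the support of $b_\sigma$, let $p(\sigma,x)$ be the expected total of $\tilde g$ from the present epoch to the end of the block, given $\sigma$ and the hidden state $x$. Put $H:=N(2G+\epsilon)$. Then $|p^i|\le H/2$ and, as in Lemma 3,

$$p(\sigma,x)\ge\sum_a\bar u_a(\sigma)\Big[\tilde g(x,a)+\sum_{y,z}P(y,z\mid x,a)\,p(\sigma az,y)\Big]. \tag{14}$$

We next repeat the argument of Section 3, with tolerance $\epsilon/2$ and with the posterior as weights. Thus $\beta=\epsilon/H^2$. Let $\mathcal B:=\{b_\sigma:\sigma\in\Sigma\}$, a countable set. For $b\in\mathcal B$, let $B(b)$ be the set of actions that $\bar{\mathbf u}$ uses with positive probability after some $\sigma\in\Sigma$ with $b_\sigma=b$. These actions keep the posterior in $\mathcal B$.

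Let $W_b$ and $\Phi_b$ be as in Section 2, for the index set $\operatorname{supp}b\times\{1,\dots,d\}$ and the weights $b(x)/d$. Let $\Gamma$ be the set of nonnegative arrays $h=(h^i(b,x))$ such that

$$W_{b_\sigma}\big(h(b_\sigma,\cdot)-p(\sigma,\cdot)\big)\le2\quad\text{for all }\sigma\in\Sigma. \tag{15}$$

This set is a product of compact convex sets, and it contains $0$. Define $(Th)(b,\cdot):=\Phi_b(q_a,\ a\in B(b))$, where

$$q_a(x):=g(x,a)-\epsilon+\sum_{y,z}P(y,z\mid x,a)\,h(b^{az},y).$$

The map $T$ is continuous in the product topology. Fix $h\in\Gamma$ and $\sigma\in\Sigma$, write $b=b_\sigma$, and put

$$s(x):=\sum_a\bar u_a(\sigma)\sum_{y,z}P(y,z\mid x,a)\big[h(b^{az},y)-p(\sigma az,y)\big].$$

Jensen's inequality, (12) and (15) give

$$W_b(s)\le\sum_a\bar u_a(\sigma)\sum_z\Pr(z\mid b,a)\,W_{b^{az}}\big(h(b^{az},\cdot)-p(\sigma az,\cdot)\big)\le2.$$

By (14), $\sum_a\bar u_a(\sigma)q_a\le p(\sigma,\cdot)+s-\epsilon/2$. Proposition 1 shows that $Th\in\Gamma$.

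By Fact 1, $T$ has a fixed point $h\in\Gamma$. Lemma 4 supplies probability vectors $f(b)$ on $B(b)$ such that

$$h(b,x)\ge\sum_af_a(b)\Big[g(x,a)-\epsilon+\sum_{y,z}P(y,z\mid x,a)\,h(b^{az},y)\Big] \tag{16}$$

for all $b\in\mathcal B$ and $x\in\operatorname{supp}b$. Outside $\mathcal B$, let $\mathbf f$ use a fixed action.

It remains to verify the sample-path property. The array $h$ need not be bounded, but it can be large only where the posterior is small. Indeed, (15) gives

$$\sum_xb(x)\,e^{\beta h^i(b,x)}\le4d\,e^{\beta H/2}\qquad\text{for all }b\in\mathcal B.$$

Under $\mathbf f$, the vector $b_m$ is the conditional law of $X_m$ given the observations. Hence the nonnegative variables $Y_m:=h^i(b_m,X_m)$ have uniformly bounded second moments.

Let $D_m$ be $g^i(X_m,A_m)+Y_{m+1}$ minus its conditional expectation given the hidden and observed history up to $X_m$. By (16),

$$\sum_{m=1}^n\big[g^i(X_m,A_m)-\epsilon\big]\le Y_1+\sum_{m=1}^nD_m.$$

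The $D_m$ have uniformly bounded second moments, and Fact 2 completes the proof. ∎

**Corollary 1.** *In a finite partially observed MDP, suppose that some policy almost surely achieves $R\ge t$ and $C^i\le\alpha_i-\nu$ for all $i$, where $\nu>0$. Then for each $\epsilon>0$, some posterior-stationary policy almost surely satisfies* (1) *and $R\ge t-\epsilon$.*

**Proof.** Apply Theorem 5 to $g=(t-r,\ c-\alpha+\nu)$ with tolerance $\min(\epsilon,\nu)$. ∎

## 7. DISCUSSION AND CONCLUSION

With a single requirement, stationarity does not increase the least possible overshoot. With two, Theorems 1 and 4 show that an overshoot $H$ becomes one of order $H^2/\epsilon$ in the worst case. Further requirements add at most a logarithmic factor, and the size and recurrence structure of the state space add nothing. We have not shown that the logarithmic factor is necessary.

### 7.1. Computation and Measurability

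The operator $T$ depends on the original policy only through the number $H$. Each evaluation of $T$ at a state is a small convex program. However, we obtain the fixed point by a topological argument, and we do not claim that iterating $T$ converges. It is open whether a policy with the bound of Theorem 1 can be found in polynomial time for finite MDPs.

Under (A), if $S$ is an uncountable Borel space, our argument does not guarantee a Borel policy. General Borel kernels without densities are not covered, and neither are unbounded costs.

### 7.2. The Expected Reward

Theorems 3 and 5 concern a reward level that is attained with probability one. In the asymptotically communicating case this loses nothing, by Proposition 4. In a multichain or partially observed model, the largest *expected* average reward subject to (1) may exceed every level that can be guaranteed almost surely. Ross and Varadarajan (1991) treated that problem for finite, fully observed MDPs with one constraint. The present results do not settle it for infinite or partially observed models.
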